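# A Short Proof of the Wang–Liu–Chen–Yuan SNIG Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The SNIG condition ("Second-order Necessary optimality Implies Global optimality") asks that a matrix factorization model have no second-order stationary points other than its global minimizers. Wang, Liu, Chen and Yuan established it when the data are entire rows and columns of a matrix $M$, the model has a zero residual solution, and each of the three observed blocks has the rank of $M$. We give a short, self-contained proof. One $2\times2$ determinant and a dimension count show that the two off-diagonal blocks are fitted exactly, and the corner block follows by orthogonality. The proof needs the rank condition on only one off-diagonal block. An example shows that imposing it on the corner block alone is not enough.

**Keywords** low-rank factorization, matrix completion, second-order stationary point, global minimizer

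**Mathematics Subject Classification** 15A83, 65K05, 90C26

## 1 Introduction

### 1.1 Problem description

Let $M\in\mathbb R^{n\times m}$, $I\subseteq\{1,\dots,n\}$ and $J\subseteq\{1,\dots,m\}$. We observe the rows of $M$ indexed by $I$ and the columns indexed by $J$, so the set of observed positions is
$$\Omega=\{(i,j)\mid i\in I\ \text{or}\ j\in J\}.$$
For a positive integer $k$, the factorization model is
$$\underset{Y\in\mathbb R^{n\times k},\,Z\in\mathbb R^{m\times k}}{\text{minimize}}\quad f(Y,Z):=\frac12\sum_{(i,j)\in\Omega}(YZ^\top-M)_{ij}^2. \tag{1}$$
The data form three blocks. The *corner block* $M_1$ is indexed by $I\times J$. The *off-diagonal blocks* $M_2$ and $M_3$ are indexed by $I\times J^c$ and $I^c\times J$, respectively.

The following assumption and definition come from [7].

**Assumption 1** *The function $f$ attains the value zero. Equivalently, some matrix of rank at most $k$ agrees with $M$ on $\Omega$.*

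**Definition 1** A pair $(Y,Z)$ is a *second-order stationary point* if the gradient of $f$ vanishes there and the Hessian is positive semidefinite. The *SNIG condition* holds if every such pair minimizes $f$ globally.

### 1.2 Existing works

For a fully observed matrix, the absence of spurious local minimizers goes back to Baldi and Hornik [1]. Ge, Lee and Ma [4] proved it for a regularized model of positive semidefinite matrix completion, assuming incoherence and random sampling. Deterministic sampling can produce exponentially many spurious local minimizers [8]. Recovery from entire rows and columns is studied in [3, 9].

The main theorem of Wang, Liu, Chen and Yuan [7, Theorem 4] gives the SNIG condition for (1) under Assumption 1 and
$$\operatorname{rank}M_1=\operatorname{rank}M_2=\operatorname{rank}M_3=\operatorname{rank}M. \tag{2}$$
Their proof first treats rank deficient $Y$ or $Z$ in a separate theorem. It then compares $(Y,Z)$ with a factorization of $M$ in four cases, according to the ranks of a submatrix of $Y$ and a submatrix of $Z$. One of these cases requires a second factorization of $M$, of minimal width. We know of no other proof of their theorem. Our numbering and description of [7] refer to its preprint version.

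### 1.3 Our contributions

Our proof rests on one observation: under Assumption 1 alone, every second-order stationary point fits $M_2$ exactly. By transposition it also fits $M_3$, and a rank hypothesis is needed only to pass from these blocks to $M_1$. This has two consequences.

1. The four cases, the separate theorem on rank deficient factors, and the auxiliary factorizations of $M$ all become unnecessary.
2. Hypothesis (2) can be weakened to either $\operatorname{rank}M_2=\operatorname{rank}M$ or $\operatorname{rank}M_3=\operatorname{rank}M$.

The elementary tools are known. Perturbation along a null vector of a factor is used in [7, Theorem 2 and case i of Lemma 1]. It has antecedents in [2, 6] and also appears in [5]. Comparison of column spaces followed by orthogonality is used in [7, cases iii and iv of Lemma 1]. What we add is the observation above, which allows the blocks to be treated one at a time.

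### 1.4 Organization

Section 2 derives the optimality conditions that we use, and Section 3 proves the theorem. Neither relies on any result from the references. Section 4 gives an example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Write $\operatorname{Span}X$ for the column space of $X$. Empty blocks are allowed and have column space $\{0\}$.

Let $N$ consist of the rows of $M$ indexed by $I$, so its columns are those of $M_1$ and $M_2$. Let $Y_1,Y_2$ consist of the rows of $Y$ indexed by $I,I^c$, and let $Z_1,Z_2$ consist of the rows of $Z$ indexed by $J,J^c$.

The *residual* $R\in\mathbb R^{n\times m}$ equals $YZ^\top-M$ on $\Omega$ and is zero elsewhere. Its observed blocks are
$$R_1=Y_1Z_1^\top-M_1,\qquad R_2=Y_1Z_2^\top-M_2,\qquad R_3=Y_2Z_1^\top-M_3 .$$

### 2.2 Optimality conditions

**Proposition 1** *At a second-order stationary point of (1),*
$$Y_1Z^\top Z=NZ,\qquad Y_1^\top R_2=0,\qquad Y_1^\top R_1+Y_2^\top R_3=0. \tag{3}$$
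*Moreover, for all $i\in I$, $j\notin J$ and unit vectors $w\in\mathbb R^k$,*
$$|R_{ij}|\le 2\,\|Y_1w\|_2\,\|Zw\|_2. \tag{4}$$

*Proof* The gradient of $f$ is $(RZ,\,R^\top Y)$. The equations (3) are the rows $I$ of $RZ=0$ and the columns $J^c$ and $J$ of $Y^\top R=0$.

For (4), let $e_i\in\mathbb R^n$ and $e_j\in\mathbb R^m$ be coordinate vectors, and expand
$$(Y+se_iw^\top)(Z+te_jw^\top)^\top=YZ^\top+s\,e_i(Zw)^\top+t\,(Yw)e_j^\top+st\,e_ie_j^\top .$$
Row $i$ is fully observed, and column $j$ is observed exactly in the rows $I$. Hence the Hessian of $(s,t)\mapsto f(Y+se_iw^\top,Z+te_jw^\top)$ at the origin is
$$\begin{bmatrix}\|Zw\|_2^2&c\\ c&\|Y_1w\|_2^2\end{bmatrix},\qquad c=R_{ij}+(Yw)_i(Zw)_j .$$
Its determinant is nonnegative, so $|c|\le\|Y_1w\|_2\|Zw\|_2$. Since $i\in I$, the same bound holds for $|(Yw)_i(Zw)_j|$, and (4) follows. $\square$

## 3 The scenario when entire rows and columns are observed

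### 3.1 Main results and proof outline

**Theorem 1** *Suppose that Assumption 1 holds and that*
$$\operatorname{Span}M_1\subseteq\operatorname{Span}M_2\qquad\text{or}\qquad\operatorname{Span}M_1^\top\subseteq\operatorname{Span}M_3^\top. \tag{5}$$
*Then $f$ vanishes at every second-order stationary point. In particular, the SNIG condition holds for (1).*

The next corollary contains [7, Theorem 4].

**Corollary 1** *Under Assumption 1, the SNIG condition holds for (1) if $M_2$ or $M_3$ has the rank of $M$. In particular, it holds under Assumption 1 and (2).*

*Proof* We have $\operatorname{rank}M_2\le\operatorname{rank}N\le\operatorname{rank}M$. If these ranks are equal, then $\operatorname{Span}M_2=\operatorname{Span}N\supseteq\operatorname{Span}M_1$, and Theorem 1 applies. For $M_3$, transpose. $\square$

To prove Theorem 1, we show that $R_2$, $R_3$ and $R_1$ vanish, in that order. Each time, the reason is that a vector which lies in a subspace and is orthogonal to it must be zero.

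### 3.2 The off-diagonal blocks

**Lemma 1** *Under Assumption 1, every second-order stationary point of (1) satisfies $R_2=0$ and $R_3=0$.*

*Proof* Suppose that $R_2\ne0$. By (4), neither $Y_1$ nor $Z$ has a nonzero null vector, so both have rank $k$. The first equation of (3) gives
$$Y_1=NZ(Z^\top Z)^{-1},$$
so $\operatorname{Span}Y_1$ is a $k$-dimensional subspace of $\operatorname{Span}N$. All entries of $N$ are observed, so $\operatorname{rank}N\le k$ by Assumption 1. Therefore
$$\operatorname{Span}Y_1=\operatorname{Span}N\supseteq\operatorname{Span}M_2 .$$
The columns of $R_2=Y_1Z_2^\top-M_2$ thus lie in $\operatorname{Span}Y_1$. By (3) they are also orthogonal to it. Hence $R_2=0$, a contradiction.

Replacing $(M,I,J,Y,Z)$ by $(M^\top,J,I,Z,Y)$ preserves the objective and Assumption 1, and puts $R_3^\top$ in the place of $R_2$. So $R_3=0$ as well. $\square$

### 3.3 Proof of Theorem 1

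*Proof* After transposing if necessary, assume the first inclusion in (5). At a second-order stationary point, Lemma 1 gives $M_2=Y_1Z_2^\top$, and hence
$$\operatorname{Span}M_1\subseteq\operatorname{Span}M_2\subseteq\operatorname{Span}Y_1 .$$
The columns of $R_1=Y_1Z_1^\top-M_1$ thus lie in $\operatorname{Span}Y_1$. Since $R_3=0$, the last equation of (3) says that they are also orthogonal to it. So $R_1=0$, and $f(Y,Z)=0$. $\square$

*Remark 1* Theorem 1 also yields [7, Theorem 3], which is the SNIG condition for $\frac12\|C^\top YZ^\top D-B\|_{\rm F}^2$ when $C,D$ are nonsingular and $\operatorname{rank}B\le k$. The invertible linear substitution $(Y,Z)\mapsto(C^\top Y,D^\top Z)$ preserves second-order stationarity. It turns that problem into (1) with $M=B$, $I=\{1,\dots,n\}$ and $J=\emptyset$. Then $M_1$ is empty, so (5) holds.

## 4 An example where the corner rank condition is not enough

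By Corollary 1, the rank condition on either off-diagonal block suffices under Assumption 1. The corner block behaves differently.

**Theorem 2** *There is an instance of (1) that satisfies Assumption 1 and $\operatorname{rank}M_1=\operatorname{rank}M$, but violates the SNIG condition.*

*Proof* Take $n=m=2$, $k=1$, $I=J=\{1\}$ and $M=e_1e_1^\top$. Then $f(e_1,e_1)=0$ and $\operatorname{rank}M_1=\operatorname{rank}M=1$. For $y,z\in\mathbb R^2$ with $y_2,z_2>1$,
$$
\begin{aligned}
2f(y,z)&=(y_1z_1-1)^2+y_1^2z_2^2+y_2^2z_1^2\\
&\ge(y_1z_1-1)^2+y_1^2+z_1^2\\
&=1+y_1^2z_1^2+(y_1-z_1)^2\ \ge\ 1 .
\end{aligned}
$$
Equality holds at $y=z=(0,2)^\top$. This point is a local minimizer, and hence second-order stationary, but its objective value is $1/2$. $\square$

## 5 Conclusion

When entire rows and columns are observed and a zero residual solution exists, a second-order stationary point can fail to fit only the corner block. Either inclusion in (5) rules out this failure, which proves the theorem of Wang, Liu, Chen and Yuan under a weaker hypothesis. Section 4 shows that (5) cannot simply be dropped.
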